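# A Short Proof of Mitra's Entrywise Bound for the First Eigenvector of a Random Graph

Claude

*Autonomous unpublished manuscript*

Mathematics Subject Classification: 05C80

**Abstract**

Let $v_1$ be the first eigenvector of the adjacency matrix of $G\in\mathbf G_{n,p}$. Mitra proved that if $p\geqslant \log^6 n/n$, then with probability $1-o(1)$ every entry satisfies

$$\left|v_1(i)-\frac1{\sqrt n}\right|\leqslant \frac{c}{\sqrt n}\,\frac{\log n}{\log (np)}\sqrt{\frac{\log n}{np}}.$$

We prove this by sorting the entries and adding up the eigenvalue equations at the largest ones. The only outside facts used are the Chernoff bound and the Perron–Frobenius theorem. In particular, we need no estimate of the second eigenvalue or of $\|A-\mathbb E(A)\|$. The proof covers the wider range $p\geqslant\log^3 n/n$. For $p\geqslant \log^5 n/n$, a second use of the same lemma removes the factor $\log n/\log(np)$.

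## 1 Introduction

The first eigenvector of a connected regular graph is constant. An Erdős–Rényi random graph of large average degree is almost regular, so one expects its first eigenvector to be almost constant. In the Euclidean norm this follows from the bound $\|A-\mathbb E(A)\|=O(\sqrt{np})$ on the adjacency matrix $A$, due to Füredi and Komlós [6] and Vu [12]. A Euclidean estimate, however, allows a few entries to be far from $1/\sqrt n$. The main theorem of Mitra [11] says that there are no such entries.

Mitra gave two proofs. The first follows the power iteration from the all-ones vector, and relies on the spectral norm bound for its convergence. It was later adapted by Lugosi, Mendelson and Zhivotovskiy [10]. The second uses quasi-randomness to grow sets around the largest and smallest entries until they meet. It tracks a threshold that changes at each step, and has four lemmas, for small and large sets at each of the two extremes.

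More general methods have appeared since. Erdős, Knowles, Yau and Yin [5] and Eldridge, Belkin and Wang [4] obtain entrywise bounds from a Neumann series for the eigenvector. Abbe, Fan, Wang and Zhong [1] combine the Davis–Kahan theorem with a leave-one-out argument. These works go well beyond the first eigenvector, but each needs a spectral norm bound, followed by further work to control single entries.

Our proof has no spectral estimate and no perturbation theory. Since the degrees are nearly equal, the graph Laplacian nearly annihilates $v_1$. We show that *any* vector with a small Laplacian is nearly constant. This comes down to one inequality, (3) below, which handles all set sizes and both extremes. Apart from the degrees, the only random input is a lower bound on certain edge counts, and a crude union bound proves it.

The technique has antecedents in electrical networks. Benjamini and Kozma [2] bound effective resistance by sorting the vertices by voltage and examining the current leaving each initial segment, and Lemma 3 adapts their argument. Kelner and Maymounkov [9, Theorem 4.1] use such cuts to bound the inverse Laplacian of an expander. In our setting their result gives Lemma 3 with $\log n$ in place of $\log n/\log(np)$. Working inward from both extremes until two majorities overlap is also the plan of Mitra's second proof. What we add is the reduction of his theorem to a Laplacian inequality, and a choice of expansion property (Lemma 2(b)) that gives the required factor directly.

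Section 2 fixes notation and states the theorem, and Section 3 contains the whole proof. Section 4 is a supplement, which obtains the correct order of the error by the same method.

## 2 Notation and Result

We use the model of [11], which permits loops. The vertex set is $V=[n]$, and the entries $A_{ij}=A_{ji}$, $i\leqslant j$, are independent, equal to $1$ with probability $p$ and to $0$ otherwise. The degree of $i$ is $d_i=\sum_j A_{ij}$. For disjoint sets $S$ and $R$, let $e(S,R)$ count the edges joining them. Put

$$d=np,\qquad \ell=\frac{\log n}{\log d}\geqslant 1,\qquad \Delta=4\sqrt{\frac{\log n}{d}}.$$

Logarithms are natural and $n$ is sufficiently large. An event holds *with high probability* if its probability tends to $1$.

A vector $x\in\mathbb R^n$ has entries $x(i)$, of which the largest is $x_{\max}$ and the smallest is $x_{\min}$. We write $\|x\|_\infty=\max_i|x(i)|$. The Laplacian $L$ is defined by

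$$(Lx)(i)=\sum_j A_{ij}\bigl(x(i)-x(j)\bigr)=d_i\,x(i)-(Ax)(i).$$

When $(Lx)(i)$ is summed over a set of vertices, the edges inside the set cancel. In particular, the entries of $Lx$ sum to zero.

We quote two textbook facts.

**Chernoff bound** [8, Section 2.1]. If $X$ is a sum of independent random variables with values in $[0,1]$, and $\mathbb EX\leqslant M$, then

$$\mathbb P\bigl(|X-\mathbb EX|\geqslant t\bigr)\leqslant 2e^{-t^2/(3M)}\qquad\text{for }0<t\leqslant M. \tag{1}$$

**Perron–Frobenius theorem** [7, Chapter 8]. If $G$ is connected, the largest eigenvalue $\lambda$ of $A$ is simple and has a unit eigenvector $v_1$ with positive entries. If $G$ also has a loop, all other eigenvalues are smaller than $\lambda$ in absolute value.

A loop exists with probability at least $1-e^{-d}$, so it makes no difference whether "first" refers to value or to absolute value.

The following is Theorem 1 of [11], with the exponent $6$ lowered to $3$.

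**Theorem 1.** *Let $G\in\mathbf G_{n,p}$ with $p\geqslant\log^3 n/n$. With high probability, $G$ is connected and, for all $i\in[n]$,*

$$\left|v_1(i)-\frac1{\sqrt n}\right|\leqslant 96\,\frac{\log n}{\log np}\,\frac{\Delta}{\sqrt n}.$$

## 3 Proof

We need two properties of the random graph. The second says that many edges from a set $S$ escape any moderately larger set $T$. Let $k=\lceil\sqrt d\,\rceil$.

**Lemma 2.** *If $d\geqslant \log^3 n$, then with high probability*

(a) *$|d_i-d|\leqslant d\Delta$ for all $i$;*

(b) *$e(S,V\setminus T)\geqslant d|S|/4$ for all $S\subseteq T\subseteq V$ with $|T|\leqslant\min(k|S|,\,n/2)$.*

*Proof.* By (1), a given vertex violates (a) with probability at most $2e^{-d\Delta^2/3}=2n^{-16/3}$. Summing over the vertices proves (a).

For (b), fix $S$ and $T$ with $|S|=s\geqslant1$. The count $e(S,V\setminus T)$ is binomial with mean $\mu=ps(n-|T|)\geqslant ds/2$. By (1) with $M=\mu$ and $t=\mu/2$, it is below $ds/4$ with probability at most $2e^{-ds/24}$. There are at most $n^s n^{ks}$ such pairs. Since $\log n\leqslant d^{1/3}$, we have $(k+1)\log n\leqslant d/48$ for large $n$. So (b) fails with probability at most $2\sum_{s\geqslant1}e^{-ds/48}=o(1)$. □

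The rest of the proof is deterministic.

**Lemma 3.** *If $G$ satisfies* (b), *then every $x\in\mathbb R^n$ satisfies*

$$x_{\max}-x_{\min}\leqslant\frac{24\,\ell}{d}\,\|Lx\|_\infty. \tag{2}$$

*Proof.* Label the vertices so that $x(1)\geqslant\dots\geqslant x(n)$, and let $m=\lfloor n/2\rfloor+1$. For $1\leqslant s<t\leqslant\min(ks,m)$,

$$s\,\|Lx\|_\infty\;\geqslant\;\sum_{i\leqslant s}(Lx)(i)\;=\;\sum_{i\leqslant s<j}A_{ij}\bigl(x(i)-x(j)\bigr)\;\geqslant\;\frac{ds}{4}\bigl(x(s)-x(t)\bigr). \tag{3}$$

To see the last step, note that every term of the second sum is nonnegative. By (b) with $S=[s]$ and $T=[t-1]$, at least $ds/4$ edges have $i\leqslant s$ and $j\geqslant t$, and each of them contributes at least $x(s)-x(t)$.

Thus $x(s)-x(t)\leqslant 4\|Lx\|_\infty/d$. Apply this along the sequence $1,k,k^2,\dots$, capped at $m$. Since $k^{2\ell}\geqslant d^{\ell}=n$, the sequence reaches $m$ in at most $\lceil2\ell\rceil\leqslant3\ell$ steps. Hence more than half of the entries are within $12\ell\|Lx\|_\infty/d$ of $x_{\max}$. Replacing $x$ by $-x$, more than half are within the same distance of $x_{\min}$. Some entry has both properties, which gives (2). □

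### Proof of Theorem 1

Assume (a) and (b). Taking $T=S$ in (b) shows that no component has at most $n/2$ vertices, so $G$ is connected. Write $v=v_1$. The eigenvalue equation says that

$$(Lv)(i)=(d_i-\lambda)\,v(i). \tag{4}$$

These numbers sum to zero and $v$ is positive, so $\lambda$ lies between the smallest and largest degrees. By (a), $|d_i-\lambda|\leqslant2d\Delta$ for all $i$. Therefore $\|Lv\|_\infty\leqslant 2d\Delta\,v_{\max}$, and Lemma 3 gives

$$v_{\max}-v_{\min}\leqslant48\,\ell\Delta\,v_{\max}.$$

As $d\geqslant\log^3n$, we have $\ell\Delta\leqslant4/\log d\to0$, so $v_{\max}\leqslant2v_{\min}$. Since $v$ is a unit vector, $v_{\min}\leqslant1/\sqrt n\leqslant v_{\max}$. Consequently, for every $i$,

$$\left|v(i)-\frac1{\sqrt n}\right|\leqslant v_{\max}-v_{\min}\leqslant 96\,\ell\Delta\,v_{\min}\leqslant\frac{96\,\ell\Delta}{\sqrt n}.\qquad\square$$

The proof also applies to the model without loops. The mean degree is then $d-p$, and one takes $t=d\Delta-1$ in (1) to obtain (a).

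## 4 Tightness

Mitra [11, Section 4] addresses tightness within the class of quasi-random graphs. For random graphs the factor $\ell$ can be removed, because $v_1$ is close to a multiple of the degree vector. This is the first-order approximation studied in [1], and we claim no novelty for the phenomenon. Here we show that it also follows from Lemma 3.

**Theorem 4.** *Let $G\in\mathbf G_{n,p}$ with $p\geqslant\log^5n/n$. With high probability, uniformly in $i,j\in[n]$,*

$$\sqrt n\,\bigl(v_1(i)-v_1(j)\bigr)=\frac{d_i-d_j}{d}+o(\Delta). \tag{5}$$

*In particular, $|v_1(i)-1/\sqrt n|\leqslant3\Delta/\sqrt n$ for all $i$.*

If also $p\leqslant1/2$, the largest and smallest degrees differ by $\Omega(\sqrt{d\log n})$ with high probability [3, Chapter 3]. By (5), the order $\Delta/\sqrt n$ is then best possible.

Let $g(i)=d_i/d-1$. We first check that these relative deviations largely cancel over each neighborhood.

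**Lemma 5.** *If $d\geqslant\log^3 n$, then $\|Ag\|_\infty\leqslant7\sqrt{\log n}$ with high probability.*

*Proof.* Fix $i$ and condition on the $i$th row of $A$, assuming $d_i\leqslant2d$. Let $N$ be the set of neighbors of $i$ other than $i$ itself, and put

$$X=\frac12\sum_{j\in N}(d_j-1)=\frac12\sum_{j\in N}\sum_{h\ne i}A_{jh}.$$

Each unexposed edge occurs at most twice in the double sum. So $X$ is a sum of independent variables in $[0,1]$, with conditional mean $\mathbb EX=|N|(d-p)/2\leqslant d^2$. By (1), $|X-\mathbb EX|\leqslant3d\sqrt{\log n}$ except with probability at most $2n^{-3}$. When this holds,

$$d\,(Ag)(i)=2(X-\mathbb EX)+|N|(1-p)+A_{ii}(d_i-d)$$

has absolute value at most $6d\sqrt{\log n}+3d\leqslant 7d\sqrt{\log n}$. Now take a union bound over $i$, and recall from Lemma 2(a) that with high probability all degrees are at most $2d$. □

### Proof of Theorem 4

Assume the conclusions of Lemmas 2 and 5. Let $w=\sqrt n\,v_1$ and $x=w-g$. From (4) and the identity $d_i\,g(i)=d_i-d+d\,g(i)^2$, we get $(Lx)(i)=d-\lambda+r(i)$, where

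$$r(i)=(d_i-\lambda)\bigl(w(i)-1\bigr)-d\,g(i)^2+(Ag)(i).$$

Each of the three terms is $O(\ell d\Delta^2)$. For the first, use $|d_i-\lambda|\leqslant 2d\Delta$ and Theorem 1. For the second, use (a). For the third, use Lemma 5 and $d\Delta^2=16\log n$.

The entries of $Lx$ sum to zero, so $|d-\lambda|\leqslant\|r\|_\infty$, and hence $\|Lx\|_\infty=O(\ell d\Delta^2)$. Lemma 3 now gives

$$x_{\max}-x_{\min}=O(\ell^2\Delta^2).$$

For $d\geqslant\log^5n$ we have $\ell^2\Delta\leqslant4/\log^2d\to0$, which proves (5). Together with (a), this gives $w_{\max}-w_{\min}\leqslant(2+o(1))\Delta$. The last assertion follows because $w_{\min}\leqslant1\leqslant w_{\max}$. □
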